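# Quantum Reinforcement Learning with General Function Approximation: Tight High-Accuracy Query Bounds under Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free reinforcement learning with quantum oracle access to a discounted Markov Decision Process (MDP) and an arbitrary finite class $\mathcal F$ of action-value functions. We assume that $\mathcal F$ contains $Q^*$ up to a small uniform error, and that the coverability coefficient from every state is at most $C$. Let $\Gamma$ be the effective horizon and let $L\ge 1$ bound $\ln|\mathcal F|$. Our algorithm finds an $\epsilon$-optimal policy with

$$\tilde{\mathcal O}\left(\frac{\sqrt C\,\Gamma^{3/2}L}{\epsilon}+\frac{\mathrm{poly}(C,\Gamma,L)}{\epsilon^{3/4}}\right)$$

queries, whatever the number of states. A lower bound matches the first term up to logarithms. The algorithm is therefore optimal in all four parameters once $1/\epsilon$ exceeds a fixed high-degree polynomial in $C,\Gamma,L$. In the same regime, the classical complexity is $\tilde\Theta(C\Gamma^3L/\epsilon^2)$. These results concern queries, not running time.

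## 1 Introduction

Reinforcement Learning (RL) in a large state space depends on function approximation, and the approximators used in practice are nonlinear. For small state spaces, quantum access to the environment reduces the cost of finding an $\epsilon$-optimal policy from order $\epsilon^{-2}$ to order $\epsilon^{-1}$ (Wang et al., 2021). It is natural to ask how much of this speedup survives when the agent must generalize through a nonlinear class.

Xu and Aggarwal (2025) obtained $\tilde{\mathcal O}(\epsilon^{-1.5})$ queries for smooth, Fisher non-degenerate policy classes, up to an approximation floor. They suggested that a better rate would need a different algorithmic framework, because general parameterization makes the problem non-convex. They also raised the question of quantum speedups for methods that learn a critic.

This paper gives such a framework, with the same environment oracles. It treats the critic class as an unstructured set, so it needs no convexity, smoothness, Fisher condition or Bellman completeness. It instead assumes realizability of $Q^*$ and coverability. These assumptions differ from those of Xu and Aggarwal, so our theorem does not formally contain theirs.

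### 1.1 Challenges and Contributions

Classical algorithms for general classes estimate the Bellman residuals of all functions in $\mathcal F$ from one sample, and a union bound costs only $\ln|\mathcal F|$. This step has no generic quantum speedup. Quantum estimation of a vector of means pays polynomially in the dimension, and loses its advantage when the dimension exceeds the number of queries (Cornelissen et al., 2022). Here the dimension would be $|\mathcal F|$.

We avoid this step in three stages.

1. **Clipping.** We clip every surviving function to a thin band around the pointwise median. Differences between Bellman residuals then have small range, so the number of classical samples needed to estimate all of them depends only logarithmically on $\epsilon$. One unknown scalar remains at each state-action pair: the median residual.
2. **Searching.** Coverability provides a short list of pairs that tests most of the functions. A quantum search checks the median residual on the whole list.
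3. **Checking the clipping.** Clipping may damage $Q^*$ itself, but only where the median is wrong by much more than $\epsilon$. A coarse estimate of $Q^*$ recognizes such a pair. We obtain it by running the entire algorithm, at coarser accuracy, inside amplitude amplification.

The recursion is affordable for a simple reason. Errors of size $\ell$ matter only if they have probability about $\epsilon/\ell$. Finding one takes about $\sqrt{\ell/\epsilon}$ recursive calls of cost about $1/\ell$ each. This is much less than $1/\epsilon$ when $\ell\gg\epsilon$.

### 1.2 Contributions

Under Assumptions 1 and 2 below (realizability, and coverability from every state), we prove the following.

- A model-free quantum algorithm attains the rate $\tilde{\mathcal O}(1/\epsilon)$ with polynomial dependence on $C,\Gamma,L$. Its leading term is $\sqrt C\,\Gamma^{3/2}L/\epsilon$ (Theorem 1). For a bounded Lipschitz parameterization, $L$ is the number of parameters up to a logarithm (Corollary 1).
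- No quantum algorithm improves the leading term by more than logarithmic factors (Theorem 2).
- At high accuracy, the classical complexity is $\tilde\Theta(C\Gamma^3L/\epsilon^2)$ (Theorem 3). In that regime the speedup is exactly quadratic in accuracy, horizon and coverability, and there is none in $L$.

### 1.3 Related Work and Preliminaries

**Quantum Mean Estimation and Search:** We use two standard tools. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in the numerical parameters, including $L$ and $1/\delta$. It hides no dependence on the number of states.

**Lemma 1** (Montanaro, 2015). *Suppose a unitary samples a real random variable of variance at most $v$, where $v$ is known. Its mean can be estimated within $\eta$, with probability $1-\delta$, using $\tilde{\mathcal O}(1+\sqrt v/\eta)$ calls to the unitary and its inverse.*

**Lemma 2** (Amplitude amplification; Boyer et al., 1998; Brassard et al., 2002). *Let $E\subseteq E'$ and $p\in(0,1]$. Suppose $q_1$ queries sample a distribution within total variation $p/2$ of $\sigma$. Suppose a $q_2$-query test accepts with probability at least $2/3$ on $E$ and at most $1/3$ outside $E'$. Then a procedure with $\tilde{\mathcal O}((q_1+q_2)/\sqrt p)$ queries has the following guarantee with probability $1-\delta$: it either returns an element of $E'$, or returns "none" and $\sigma(E)<p$.*

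Appendix A derives this form.

**Quantum Reinforcement Learning:** For $S$ states and $A$ actions, Wang et al. (2021) proved an upper bound of $\tilde{\mathcal O}(SA\Gamma^{3/2}/\epsilon)$ for small $\epsilon$ and a lower bound of $\Omega(S\sqrt A\,\Gamma^{3/2}/\epsilon)$. Later work with a generative model includes Ambainis et al. (2025), Luo et al. (2025) and Doriguello (2026). Zhong et al. (2024) treat tabular and linear mixture MDPs. Jerbi et al. (2023) and Xu and Aggarwal (2025) accelerate policy gradients.

A recent preprint (arXiv:2612.38297) shows that uniform Fisher non-degeneracy with zero transferred approximation error forces every policy in the class to be optimal. This is a further reason to seek other assumptions. We know of no earlier $\tilde{\mathcal O}(1/\epsilon)$ bound for arbitrary value classes that is polynomial in the horizon and in $\ln|\mathcal F|$.

**General Function Approximation:** Coverability is due to Xie et al. (2023). The closest classical result is that of Mhammedi et al. (2024). They showed that $Q^*$-realizability, coverability and resets give polynomial sample complexity, of order $\epsilon^{-4}$ in the accuracy. They work with a finite horizon and need coverability only from the initial distribution. Classically, realizability alone does not suffice (Weisz et al., 2021), and a policy class cannot replace the value class (Krishnamurthy et al., 2025).

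**Borrowed Techniques:** Our outer loop is a halving algorithm (Littlestone, 1988). Quantum search for counterexamples appears in oracle identification (Kothari, 2014) and in PAC learning (Salmon et al., 2024). Reference value functions were used by Sidford et al. (2018), and the total variance argument by Azar et al. (2013). Dyadic ranges in quantum estimation go back to Heinrich (2002). The new ingredient is median clipping together with its recursive check.

## 2 Formulation

### 2.1 Quantum Computing Basics

An algorithm alternates oracle queries with arbitrary operations that do not depend on the oracle. Its cost is its worst-case number of queries. By deferring measurements, an adaptive algorithm of cost $T$ becomes a unitary circuit of cost $\mathcal O(T)$. It can then be inverted and run on inputs in superposition.

### 2.2 MDP Formulation

The MDP has a finite state space, and each state has at most $A$ actions. Let $\mathcal Z$ be the set of state-action pairs $z=(s,a)$. The reward $r:\mathcal Z\to[0,1]$ and the discount $\gamma\in(0,1)$ are known, and $\Gamma=1/(1-\gamma)$. The next-state distributions $P_z$ and the initial distribution $\rho$ are unknown. We write $\mu V$ for the mean of a function $V$ under a distribution $\mu$.

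Let $J_\mu^\pi$ be the expected discounted return of a policy $\pi$ from a start distribution $\mu$. The optimal values satisfy

$$J^*_\mu=\mu V^*,\qquad V^*(s)=\max_aQ^*(s,a),\qquad Q^*(z)=r(z)+\gamma J^*_{P_z}.\tag{1}$$

We allow mixture policies, which draw one deterministic policy at the start and then follow it. The occupancy measure and the coverability coefficient are

$$\nu^\pi_\mu(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(z_t=z\mid s_0\sim\mu,\pi),\qquad \mathrm{Cov}(\mu)=\sum_{z}\max_\pi\nu^\pi_\mu(z).$$

### 2.3 Quantum Access to an MDP

The environment is given by unitaries

$$\mathcal U_P:|z\rangle|0\rangle\mapsto|z\rangle\sum_{s'}\sqrt{P_z(s')}\,|s'\rangle|\zeta_{z,s'}\rangle,\qquad \mathcal U_\rho:|0\rangle\mapsto\sum_s\sqrt{\rho(s)}\,|s\rangle|\zeta_s\rangle.$$

A query applies one of them or its inverse, possibly controlled. The auxiliary states $\zeta$ are arbitrary, so a reversibly compiled classical simulator qualifies. The oracles of Xu and Aggarwal are the case with no auxiliary register, and our lower bound holds even there. A classical query returns one sample from $\rho$ or from a chosen $P_z$.

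## 3 Proposed Algorithm

The procedure $\mathtt{Solve}(\mu,\epsilon,\delta)$ returns a policy and an estimate of $J_\mu^*$. Here $\mu$ is either $\rho$ or some $P_z$. The procedure is given a finite class $\mathcal F\subseteq[0,\Gamma]^{\mathcal Z}$ and a coverability bound $C\ge1$. It sets

$$\xi=\frac{\epsilon}{7000\,\Gamma},\qquad R=K\xi,\qquad\lambda=\frac{\xi}{C\ln K}.$$

The number $K$ is the same in all recursive calls. It is chosen in Appendix E and satisfies $K\ge 10^6C\Gamma$.

We write $\mathrm{med}$ for the lower median. At least half of a list is at most its median, and at least half is at least its median. Changing every entry by at most $\eta$ changes the median by at most $\eta$.

**Objects of a round.** The algorithm maintains a set $\mathcal V\subseteq\mathcal F$. Its reference functions are

$$\hat Q(z)=\operatorname*{med}_{g\in\mathcal V}g(z),\qquad \hat V(s)=\max_a\hat Q(s,a).$$

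For $g\in\mathcal V$, let $Q_g(z)$ be the point of $[\hat Q(z)-R,\hat Q(z)+R]$ nearest to $g(z)$. Let $V_g(s)=\max_aQ_g(s,a)$, and let $\pi_g$ be a deterministic greedy policy for $Q_g$. Put $\nu_g=\nu_\mu^{\pi_g}$, and let $\bar\nu$ be the average of $\nu_g$ over $\mathcal V$. The Bellman residuals are

$$e_g(z)=Q_g(z)-r(z)-\gamma P_zV_g,\qquad \hat e(z)=\hat Q(z)-r(z)-\gamma P_z\hat V.$$

We split $e_g$ into a median and a relative part, and define a variance weight:

$$m(z)=\operatorname*{med}_{g\in\mathcal V}e_g(z),\qquad u_g=e_g-m,\qquad w(z)=1+\frac{\gamma\operatorname{Var}_{P_z}(\hat V)}{\Gamma(1+R)}.$$

Clipping gives $|V_g-\hat V|\le R$, $|e_g-\hat e|\le2R$ and $|u_g|\le4R$. Also $|m|\le\Gamma$.

The algorithm uses three subroutines. We state their specifications here and verify them in Section 4.2.

**Profile$(z)$** uses classical samples from $P_z$. It returns numbers $(\tilde u_g)_{g\in\mathcal V}$, $\tilde b$ and $\tilde w$ with

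$$|\tilde u_g-u_g(z)|\le\xi,\qquad|\tilde b-(m(z)-\hat e(z))|\le\xi/2,\qquad w(z)\le\tilde w\le2w(z).\tag{2}$$

Even if (2) fails, the $\tilde u_g$ have median zero and absolute value at most $4R$.

**Survey** is also classical. It starts with $\mathcal G=\mathcal V$ and an empty list $\mathcal W$ of witnesses. It repeatedly draws $z\sim\bar\nu$ and runs Profile$(z)$. If some $\ell\ge50\xi\tilde w$ satisfies

$$\big|\{g\in\mathcal G:\tilde u_g\ge\ell\}\big|\ge\frac\lambda\ell\,|\mathcal V|,\tag{3}$$

it appends $(z,\ell)$ to $\mathcal W$ and removes this set from $\mathcal G$. It stops after $\tilde{\mathcal O}(K)$ consecutive draws without a new witness. The removed sets are disjoint and nonempty, so always

$$\sum_{(z,\ell)\in\mathcal W}\frac\lambda\ell\le1,\qquad|\mathcal W|\le\frac{4R}\lambda.\tag{4}$$

Call $z$ *heavy* for $\mathcal G$ if

$$\frac1{|\mathcal V|}\sum_{g\in\mathcal G}\big(u_g(z)-101\xi w(z)\big)_+>\frac\xi C.$$

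The specification of Survey is that, for the final $\mathcal G$,

$$\bar\nu(\{z: z\text{ is heavy}\})\le1/K.\tag{5}$$

**Scan$(\varphi,t,\sigma,\alpha)$** is quantum. It takes a function $\varphi:\mathcal Z\to[-\Gamma,\Gamma]$, a threshold function $t\ge t_0>0$, a distribution $\sigma$ and a tolerance $\alpha$. Either it returns a pair $z$ and a sign $\varsigma$ with $\varsigma\varphi(z)\ge t_0/2$, or it returns "none" and

$$\mathbb E_{\sigma}\big(|\varphi|-2t\big)_+\le\alpha.\tag{6}$$

---

**Algorithm 1: Quantum Clipped Halving, $\mathtt{Solve}(\mu,\epsilon,\delta)$**

Set $\mathcal V\leftarrow\mathcal F$. While $\mathcal V\neq\emptyset$, perform the following round.

1. Run Survey. Let $\sigma$ put mass $\lambda/(2\ell)$ on $z$ for each $(z,\ell)\in\mathcal W$. Distribute the remaining mass, which is at least $1/2$, according to $\bar\nu$.
2. *Residual scan.* Run Scan$(m,\,10\xi w,\,\sigma,\,\lambda/8)$ with $t_0=10\xi$. If it returns $(z_1,\varsigma_1)$, replace $\sigma$ by the point mass at $z_1$.
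3. *Clipping scan.* Let $\sigma'$ be the equal mixture of three distributions: $\sigma$; a next state of $z\sim\sigma$ with a uniform action; and a state from $\mu$ with a uniform action. Run Scan$(Q^*-\hat Q,\,R/2,\,\sigma',\,\lambda/(24A))$ with $t_0=R/2$. Values of $Q^*$ come from recursive calls, through (1).
4. Apply the first rule that fits.
   - **(a)** If step 3 returned $(z_2,\varsigma_2)$, keep only the $g$ with $\varsigma_2(g(z_2)-\hat Q(z_2))>0$.
   - **(b)** If step 2 returned $(z_1,\varsigma_1)$, run Profile$(z_1)$ and keep only the $g$ with $\varsigma_1\tilde u_g<0$.
   - **(c)** If $|\mathcal G|\le|\mathcal V|/2$, keep only $\mathcal G$.
   - **(d)** Otherwise, compute estimates $c_g$ with $|c_g-\mu V_g|\le2\Gamma\xi$ for all $g\in\mathcal G$. Let $\hat J$ be their median. Record $\hat J$ with the uniform mixture of the $\pi_g$ over $\mathcal G^+=\{g\in\mathcal G:c_g\ge\hat J\}$. Delete $\{g\in\mathcal G:c_g\le\hat J\}$ from $\mathcal V$.

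**Output:** the record with the largest $\hat J$, or an arbitrary answer if there is no record.

---

The output policy has a classical description, and running it requires no queries.

## 4 Global Convergence Analysis

We first analyze the rounds, assuming that the subroutines meet their specifications. We then bound the cost of the subroutines and solve the recursion.

### 4.1 Outer Loop Analysis

**Assumption 1** (Realizability). Some $f\in\mathcal F$ satisfies $\|f-Q^*\|_\infty\le\epsilon_{\rm bias}$. Also $\ln|\mathcal F|\le L$, where $L\ge1$.

**Assumption 2** (Coverability from every state). $\mathrm{Cov}(\mu)\le C$ for every point mass $\mu$.

By convexity, Assumption 2 extends to every start distribution. We take $A$ to be the largest number of actions at a state. Considering only the first step then shows that $A\le C\Gamma$.

Assumption 2 covers the usual examples.

- If $P_z\le Bq$ for all $z$ and one distribution $q$, then $C=BA$ is valid.
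- A transition matrix of rank $k$ has this property with $B=k$. Indeed, every row is a combination of $k$ maximum-volume rows with coefficients in $[-1,1]$.
- Suppose the state consists of a component with $k$ values and an arbitrary exogenous Markov chain. Then $C=kA$ is valid.

Every rule deletes at least a quarter of $\mathcal V$, so there are always $\mathcal O(L)$ rounds. Call a round *accurate* if its subroutine calls and its estimates $c_g$ meet their specifications.

**Lemma 3.** *Suppose $\epsilon_{\rm bias}\le\xi$. An accurate round can delete $f$ only by rule (d), and in that case $\hat J\ge J^*_\mu-4\Gamma\xi$.*

**Lemma 4.** *Suppose $\mathrm{Cov}(\mu)\le C$. If an accurate round records $(\hat J,\pi)$, then $J_\mu^\pi\ge\hat J-6802\,\Gamma\xi$.*

The proofs are in Appendices B and C. Since $f$ is eventually deleted, Lemma 3 shows that some record claims a nearly optimal value. Lemma 4 shows that every record nearly achieves its claim.

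### 4.2 Inner Loop Analysis

In the following lemmas, any failure probability $\delta_0$ can be achieved at a cost polylogarithmic in $1/\delta_0$. The proofs are in Appendix D.

**Lemma 5.** *Profile meets (2) with $\tilde{\mathcal O}(K^2L)$ queries. The estimates in rule (d) take $\tilde{\mathcal O}(K^2L+1/\xi)$ queries in total.*

**Lemma 6.** *Survey meets (5) with $\tilde{\mathcal O}(K^4CL)$ queries.*

**Lemma 7.** *The residual scan meets its specification with*

$$\tilde{\mathcal O}\Big(\sqrt{C\Gamma}/\xi+K^2L\sqrt{C\Gamma/\xi}\Big)$$

*queries. Suppose that $J^*_{P_z}$ can be estimated within $\ell/5$, with probability $2/3$, using $T_\ell$ queries for every $z$. Then the clipping scan meets its specification with*

$$\tilde{\mathcal O}\Big(\sum_{\ell}\sqrt{AC\ell/\xi}\;(\Gamma+T_\ell)\Big)$$

*queries. The sum is over $\ell=2^jR/2\le\Gamma$ with integer $j\ge0$.*

### 4.3 Final Result

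**Theorem 1.** *Under Assumptions 1 and 2, let $\epsilon>0$ satisfy $7000\,\Gamma\epsilon_{\rm bias}\le\epsilon\le\Gamma$. With probability $1-\delta$, $\mathtt{Solve}(\rho,\epsilon,\delta)$ returns $(\hat J,\pi)$ with $J_\rho^\pi\ge J_\rho^*-\epsilon$ and $|\hat J-J^*_\rho|\le\epsilon$. It uses*

$$\tilde{\mathcal O}\left(\frac{\sqrt C\,\Gamma^{3/2}L}{\epsilon}+\frac{(C\Gamma L)^{21}}{\epsilon^{3/4}}\right)$$

*queries.*

**Corollary 1.** *Let $\{Q_\theta:\theta\in\mathbb R^d,\ \|\theta\|\le D\}\subseteq[0,\Gamma]^{\mathcal Z}$ satisfy $\|Q_\theta-Q_{\theta'}\|_\infty\le G\|\theta-\theta'\|$. Suppose some $Q_\theta$ is uniformly within $\epsilon/(14000\Gamma)$ of $Q^*$, and Assumption 2 holds. Then the conclusion of Theorem 1 holds for $\epsilon\le\Gamma$ with $L=\mathcal O(d\log(2+GD\Gamma/\epsilon))$.*

**Theorem 2.** *Let $C\ge4$, $\Gamma\ge2$, $L\ge\ln(C\Gamma)$ and $\epsilon\le\Gamma/160$. Suppose a quantum algorithm returns an $\epsilon$-optimal policy with probability $19/20$ whenever Assumptions 1 and 2 hold with $\epsilon_{\rm bias}=0$. Then it needs*

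$$\Omega\left(\frac{\sqrt C\,\Gamma^{3/2}L}{\epsilon\,\ln(C\Gamma)}\right)$$

*queries, even for oracles with no auxiliary register.*

**Theorem 3.** *Under the conditions of Theorem 1, a classical algorithm achieves the same guarantee with $\tilde{\mathcal O}\big(C\Gamma^3L/\epsilon^2+(C\Gamma L)^{22}/\epsilon^{3/2}\big)$ queries. Under the conditions of Theorem 2, every classical algorithm needs $\Omega\big(C\Gamma^3L/(\epsilon^2\ln(C\Gamma))\big)$ queries.*

The proofs are in Appendices E–G. Both pairs of bounds match up to logarithms when $\epsilon\le(C\Gamma L)^{-84}$. We have not optimized this exponent. For larger $\epsilon$, Theorem 1 still gives $\tilde{\mathcal O}(\mathrm{poly}(C,\Gamma,L)/\epsilon)$ queries, but we do not claim that the polynomial is optimal.

## 5 Conclusion

Under realizability and coverability from every state, nonlinear function approximation preserves the full quadratic quantum speedup in the accuracy. At high accuracy, the optimal costs up to logarithms are $LX$ quantumly and $LX^2$ classically, where $X=\sqrt{C\Gamma^3}/\epsilon$.

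Three questions remain open. The first is the true size of the lower-order term. The second is whether the rate $1/\epsilon$ holds with coverability from the initial distribution alone. The third concerns computation: Algorithm 1 enumerates $\mathcal F$, and we do not know whether a regression oracle can replace this enumeration.

## A Proof of Lemma 2

Reduce the error of the test to $\eta$ by majority vote. Let $\sin^2\vartheta$ be the probability that sampling and then testing accepts. If $\sigma(E)\ge p$, this probability is at least $p/4$. Amplitude amplification with a suitably random number $k=\mathcal O(p^{-1/2})$ of iterations then gives an accepted outcome with constant probability. Repeat $\mathcal O(\log(1/\delta))$ times and return the first accepted outcome.

The $k$ iterations multiply the accepted component by $\sin((2k+1)\vartheta)/\sin\vartheta$, which has absolute value at most $2k+1$. One repetition therefore returns a point outside $E'$ with probability at most $(2k+1)^2\eta$. It suffices to take $\eta$ to be a small constant times $p\delta^2$. ∎

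## B Proof of Lemma 3

Suppose $f\in\mathcal V$. Under rule (a), we have $\varsigma_2(Q^*-\hat Q)(z_2)\ge R/4>\xi$. Hence $\varsigma_2(f-\hat Q)(z_2)>0$, and $f$ is kept.

Under the other rules, the clipping scan returned "none". Define

$$\chi=(|Q^*-\hat Q|-R)_+,\qquad\chi^+(s)=\sum_a\chi(s,a),\qquad Y(z)=\chi(z)+P_z\chi^+.$$

Clipping is 1-Lipschitz and moves $Q^*(z)$ by exactly $\chi(z)$. Thus $|Q_f-Q^*|\le\xi+\chi$ and $|V_f-V^*|\le\xi+\chi^+$. By (1),

$$|e_f(z)|\le2\xi+Y(z),\qquad\mu V_f\ge J_\mu^*-\xi-\mu\chi^+.\tag{7}$$

The scan certifies $\mathbb E_{\sigma'}\chi\le\lambda/(24A)$. By the definition of $\sigma'$,

$$\mathbb E_\sigma Y+\mu\chi^+\le3A\,\mathbb E_{\sigma'}\chi\le\lambda/8\le\xi.\tag{8}$$

**Rule (b).** Here $\sigma$ is the point mass at $z_1$, so (7) and (8) give $|e_f(z_1)|\le3\xi$. The residual scan gives $\varsigma_1m(z_1)\ge5\xi$. Hence $\varsigma_1u_f(z_1)\le-2\xi$. By (2), $\varsigma_1\tilde u_f<0$, and $f$ is kept.

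**Rule (c).** Both scans returned "none". Each witness $(z,\ell)$ has $\sigma(z)\ge\lambda/(2\ell)$. So (6) and (8) give

$$|m(z)|\le20\xi w(z)+\ell/4,\qquad Y(z)\le\ell/4.$$

The Profile call that created this witness therefore had

$$\tilde u_f\le\xi+|e_f(z)|+|m(z)|\le23\xi w(z)+\ell/2<\ell,$$

because $\ell\ge50\xi\tilde w\ge50\xi w(z)$. No witness removed $f$ from $\mathcal G$, so $f$ is kept.

**Rule (d).** If $f$ is deleted, then (7) and (8) give

$$\hat J\ge c_f\ge\mu V_f-2\Gamma\xi\ge J^*_\mu-2\xi-2\Gamma\xi\ge J_\mu^*-4\Gamma\xi.\qquad∎$$

## C Proof of Lemma 4

For any function $V$ on states, occupancy measures satisfy the flow identity

$$\mathbb E_{(s,a)\sim\nu_g}V(s)=(1-\gamma)\mu V+\gamma\,\mathbb E_{z\sim\nu_g}P_zV.\tag{9}$$

On the support of $\nu_g$ we have $Q_g(s,a)=V_g(s)$. Taking $V=V_g$ gives the standard identity

$$\mu V_g-J_\mu^{\pi_g}=\Gamma\,\mathbb E_{\nu_g}e_g.\tag{10}$$

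Put $\bar w=\mathbb E_{\bar\nu}w\ge1$. The residual scan returned "none", and $\sigma\ge\bar\nu/2$. By (6),

$$\mathbb E_{\bar\nu}|m|\le20\xi\bar w+\xi.\tag{11}$$

**The variance weight.** Apply (9) to $\hat V^2$, and use $0\le\hat V\le\Gamma$:

$$\gamma\,\mathbb E_{\nu_g}\operatorname{Var}_{P_z}(\hat V)\le\mathbb E_{\nu_g}\big[\hat V(s)^2-(\gamma P_z\hat V)^2\big]\le2\Gamma\,\mathbb E_{\nu_g}\big(\hat V(s)-\gamma P_z\hat V\big)_+.$$

On the support of $\nu_g$,

$$\hat V(s)-\gamma P_z\hat V\le r(z)+e_g(z)+2R\le1+6R+|m(z)|.$$

Average over $g\in\mathcal V$ and use (11):

$$\bar w\le1+\frac{2(1+6R+21\xi\bar w)}{1+R}\le13+\frac{42\,\bar w}K.$$

Since $K\ge600$, we get $\bar w\le14$.

**The relative residuals.** Put $h_g=(u_g-101\xi w)_+\le4R$. Splitting according to whether $z$ is heavy, and using (5),

$$\frac1{|\mathcal V|}\sum_{g\in\mathcal G}\mathbb E_{\nu_g}h_g\le\sum_{z\text{ not heavy}}\Big(\max_\pi\nu_\mu^\pi(z)\Big)\frac\xi C+4R\,\bar\nu(\text{heavy})\le5\xi.$$

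Now $(e_g)_+\le h_g+101\xi w+|m|$. With (11), this gives

$$\frac1{|\mathcal V|}\sum_{g\in\mathcal G}\mathbb E_{\nu_g}(e_g)_+\le6\xi+121\xi\bar w\le1700\,\xi.$$

Under rule (d), $|\mathcal G^+|\ge|\mathcal G|/2>|\mathcal V|/4$. The average of $\mathbb E_{\nu_g}e_g$ over $\mathcal G^+$ is therefore at most $6800\xi$. Every $g\in\mathcal G^+$ has $\mu V_g\ge\hat J-2\Gamma\xi$. Averaging (10) over $\mathcal G^+$ proves the lemma. ∎

## D Proofs of Lemmas 5–7

To sample from $\bar\nu$, choose $g\in\mathcal V$ uniformly and run $\pi_g$ from $\mu$ for a geometric number of steps. We cap this number at $H$, which changes the distribution by at most $\gamma^H$ in total variation. Choose $H=\tilde{\mathcal O}(\Gamma)$ so that $\gamma^H$ is at most $1/(2K)$ and at most half of every $p_\ell$ used below.

### D.1 Proof of Lemma 5

We have

$$e_g(z)-\hat e(z)=(Q_g-\hat Q)(z)-\gamma P_z(V_g-\hat V).$$

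Let $\tilde b_g$ be this expression with $P_z$ replaced by an empirical distribution. Then $|\tilde b_g|\le2R$ always. Since $|V_g-\hat V|\le K\xi$, Hoeffding's inequality and a union bound show that $\mathcal O(K^2(L+\log(1/\delta_0)))$ samples make every $\tilde b_g$ accurate within $\xi/2$.

Set $\tilde b=\operatorname{med}_g\tilde b_g$ and $\tilde u_g=\tilde b_g-\tilde b$. The first two bounds in (2) follow, as do the two unconditional properties.

For independent $s',s''\sim P_z$, the variable

$$\frac{\gamma(\hat V(s')-\hat V(s''))^2}{2\Gamma(1+R)}$$

lies in $[0,\Gamma]$ and has mean $w(z)-1$. Estimate its mean within $1/2$ from $\tilde{\mathcal O}(\Gamma^2)$ samples, and add $3/2$. This gives $\tilde w\in[w,w+1]\subseteq[w,2w]$. The cost bound follows from $K\ge\Gamma$.

For rule (d), estimate $\mu\hat V$ within $\Gamma\xi$ by Lemma 1, using $\tilde{\mathcal O}(1/\xi)$ queries. Estimate all the $\mu(V_g-\hat V)$ within $\xi$ from classical samples, as above. Their sums are the $c_g$. ∎

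### D.2 Proof of Lemma 6

Suppose Profile$(z)$ satisfies (2) and produces no witness. Then (3) fails for every $\ell\ge50\xi\tilde w$. Integrating over $\ell$, and using $\tilde u_g\le4R$, gives

$$\frac1{|\mathcal V|}\sum_{g\in\mathcal G}(\tilde u_g-50\xi\tilde w)_+\le\int_{50\xi}^{4R}\frac\lambda\ell\,d\ell\le\lambda\ln K=\frac\xi C.$$

By (2), $\tilde u_g-50\xi\tilde w\ge u_g(z)-101\xi w(z)$. So $z$ is not heavy. In other words, a heavy draw with an accurate profile always produces a witness.

Let Survey stop after $n=\lceil2K\ln(1/\delta_1)\rceil$ consecutive draws without a witness. Divide its run into phases during which $\mathcal G$ is constant. Suppose the heavy set has $\bar\nu$-mass above $1/K$ at the start of a phase. Each draw then hits it with probability at least $1/(2K)$, so $n$ draws all miss it with probability at most $\delta_1$.

By (4), there are at most $4KC\ln K+1$ phases. Take $\delta_1$ and the failure probability of each profile small enough for a union bound. Then the last phase satisfies (5) with probability $1-\delta_0$. There are $\tilde{\mathcal O}(K^2C)$ draws, and each costs $\tilde{\mathcal O}(\Gamma+K^2L)$ queries. ∎

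### D.3 Proof of Lemma 7

**Implementation of Scan.** Consider the levels $\ell=2^jt_0\le\Gamma$ with $j\ge0$, and let $M$ be their number. If $M=0$, then (6) holds trivially and Scan returns "none". Otherwise, apply Lemma 2 for each level $\ell$ and sign $\varsigma$, with

$$E_{\ell,\varsigma}=\{z:\varsigma\varphi(z)\ge\ell\ge t(z)\},\qquad E'_{\ell,\varsigma}=\{z:\varsigma\varphi(z)\ge\ell/2\},\qquad p_\ell=\frac{\alpha}{4M\ell}.$$

Any returned pair has $\varsigma\varphi(z)\ge t_0/2$.

Suppose every search returns "none". If $|\varphi(z)|>2t(z)$, there is a level with $\ell\le|\varphi(z)|<2\ell$. This level exceeds $t(z)$, so $z$ lies in $E_{\ell,\varsigma}$ for one of the signs. Hence

$$\mathbb E_\sigma(|\varphi|-2t)_+\le\sum_{\ell,\varsigma}2\ell p_\ell=\alpha.$$

It remains to supply the tests that Lemma 2 requires.

**Residual scan.** Run Profile$(z)$, and reject if $10\xi\tilde w>2\ell$. Under (2), this rejects no point of $E_{\ell,\varsigma}$. If the test continues, then $w(z)\le\ell/(5\xi)$. So $\gamma\hat V(s')$ has variance at most $\Gamma(1+R)\ell/(5\xi)$.

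Estimate its mean within $\ell/10$ by Lemma 1, using this variance bound. This gives an estimate of $\hat e(z)$. Adding $\tilde b$ gives $\tilde m$ with

$$|\tilde m-m(z)|\le\ell/10+\xi/2<\ell/4.$$

Accept if $\varsigma\tilde m\ge3\ell/4$. Since $1/p_\ell=\tilde{\mathcal O}(C\ell/\xi)$, level $\ell$ costs

$$\tilde{\mathcal O}\left(\sqrt{\frac{C\ell}\xi}\left(\Gamma+K^2L+\sqrt{\frac{\Gamma(1+R)}{\xi\ell}}\right)\right).$$

The last summand contributes

$$\frac{\sqrt{C\Gamma(1+R)}}\xi\le\frac{\sqrt{C\Gamma}}\xi+\sqrt{\frac{C\Gamma K}\xi}.$$

Use $\ell\le\Gamma$ for the other summands, and sum over the logarithmically many levels.

**Clipping scan.** Estimate $J^*_{P_z}$ within $\ell/5$. By (1), this estimates $\varphi(z)=Q^*(z)-\hat Q(z)$ within $\ell/5$. Accept if $\varsigma$ times the estimate is at least $3\ell/4$. Here $1/p_\ell=\tilde{\mathcal O}(AC\ell/\xi)$, and sampling from $\sigma'$ costs $\tilde{\mathcal O}(\Gamma)$ queries. Lemma 2 gives the stated bound. ∎

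## E Proof of Theorem 1 and Corollary 1

Put $\kappa=K/(70000\,\Gamma)\ge2$. At level $\ell=2^jR/2$, the clipping scan calls $\mathtt{Solve}(P_z,\ell/5,1/3)$. The accuracy of that call is $\ell/5=2^j\kappa\epsilon$, which lies between $2\epsilon$ and $\Gamma$. The recursion is therefore finite, and each call satisfies the conditions of the theorem.

We argue by induction on the recursion depth, for all start distributions at once. The base case is $R/2>\Gamma$, where there are no recursive calls.

**Correctness.** By induction, the recursive calls provide the tests required in Lemma 7. A call to $\mathtt{Solve}$ directly invokes polynomially many subroutines. By Lemmas 5–7 and a union bound, all its rounds are accurate with probability $1-\delta$, at polylogarithmic extra cost.

On that event, $f$ is eventually deleted, so Lemma 3 gives a record with $\hat J\ge J^*_\mu-4\Gamma\xi$. By Lemma 4, the output record satisfies

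$$J^*_\mu\ \ge\ J^\pi_\mu\ \ge\ \hat J-6802\,\Gamma\xi\ \ge\ J_\mu^*-6806\,\Gamma\xi.$$

Since $\epsilon=7000\,\Gamma\xi$, both guarantees follow.

**Cost.** The bounds on rounds, witnesses and test costs hold on every branch, including branches where an estimate fails. They therefore also apply when $\mathtt{Solve}$ runs in superposition.

Let $T(\xi)$ be the worst-case cost of a call with parameter $\xi$. Sum Lemmas 5–7 over $\mathcal O(L)$ rounds, using $\xi\le1$ and $A\le C\Gamma\le K$:

$$T(\xi)\le\Phi(\xi)+c\sum_{j}\sqrt{2^j\kappa}\;T(2^j\kappa\xi),\qquad\Phi(\xi)=\frac a\xi+\frac b{\xi^{3/4}}.\tag{12}$$

The sum is over the levels of the clipping scan, and

$$a=\Lambda L\sqrt{C\Gamma},\qquad b=\Lambda K^4CL^2,\qquad c=\Lambda LC\Gamma.$$

Here $\Lambda\ge1$ is polylogarithmic in $K,C,\Gamma,L$ and the top-level values of $1/\epsilon$ and $1/\delta$.

Choose $K$ to be the least power of two with $\kappa\ge(13c)^4$. It exists because $c$ grows only polylogarithmically with $K$. It satisfies $K\ge10^6C\Gamma$ and $K=\tilde{\mathcal O}(\Gamma^5C^4L^4)$.

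We claim that $T\le2\Phi$. For $x\ge1$ we have $\Phi(x\xi)\le x^{-3/4}\Phi(\xi)$. By induction, the recursive term in (12) is at most

$$2c\,\Phi(\xi)\sum_{j\ge0}(2^j\kappa)^{-1/4}\le13c\,\kappa^{-1/4}\,\Phi(\xi)\le\Phi(\xi).$$

This proves the claim. Substituting $\xi=\epsilon/(7000\Gamma)$ and $b=\tilde{\mathcal O}(\Gamma^{20}C^{17}L^{18})$ gives Theorem 1.

For Corollary 1, take a net of the parameter ball with radius $\epsilon/(14000\,G\Gamma)$. It has at most $(1+28000\,GD\Gamma/\epsilon)^d$ points. The corresponding class satisfies Assumption 1 with $\epsilon_{\rm bias}=\epsilon/(7000\Gamma)$. ∎

## F Proof of Theorem 2

The instance is a family of independent best-action problems, similar in spirit to that of Wang et al. (2021). The analysis uses the adversary method of Ambainis (2002).

**The instance.** Set

$$A=\lfloor C\Gamma/2\rfloor\ge4,\qquad S=\lfloor L/\ln A\rfloor\ge1,\qquad\Delta=40\epsilon/\Gamma\le1/4.$$

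There are $S$ start states, each with $A$ actions and reward zero, and $\rho$ is uniform on them. There are also two absorbing states with one action each: $\top$ has reward 1, and $\bot$ has reward 0.

Fix $x\in[A]^S$. Action $a$ at start state $i$ leads to $\top$ with probability $\frac12+\Delta\mathbf 1[a=x_i]$, and otherwise to $\bot$. Let $\mathcal F$ consist of the $A^S$ resulting functions $Q^*$, so that $\ln|\mathcal F|\le L$. Coverability from any state is at most $A/\Gamma+2\le C$.

A policy loses $\gamma\Gamma\Delta\ge20\epsilon$ times its probability of choosing a wrong first action. Let the algorithm finish by sampling an action $\hat x_i$ from its output policy at every start state. For uniform $i$ and every $x$,

$$\Pr(\hat x_i\ne x_i)\le\tfrac1{20}+\tfrac1{20}=\tfrac1{10}.\tag{13}$$

Identify $|0\rangle$ with $|\bot\rangle$. For each input pair, let $\mathcal U_P$ act as the required rotation in the plane of $|\bot\rangle$ and $|\top\rangle$. The rotations for probabilities $\frac12$ and $\frac12+\Delta$ differ by at most $2\Delta$ in operator norm. The oracle $\mathcal U_\rho$ does not depend on $x$.

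**The progress measure.** Choose $x$ and $i$ uniformly. Obtain $y$ from $x$ by changing $x_i$ to a uniformly chosen different action. Let $\psi_x^t$ be the purified state of the algorithm after $t$ queries, and put $W_t=\mathbb E\langle\psi^t_x|\psi^t_y\rangle$. Then $W_0=1$.

Let $\Pi_{i,a}$ project onto query input $(i,a)$. The two oracles differ only on inputs $(i,x_i)$ and $(i,y_i)$. By the symmetry between $x$ and $y$, and Cauchy–Schwarz,

$$|W_{t+1}-W_t|\le4\Delta\,\mathbb E\big[\|\Pi_{i,x_i}\psi^t_x\|\,\|\Pi_{i,x_i}\psi^t_y\|\big]\le4\Delta\sqrt{\frac1S}\sqrt{\frac1{S(A-1)}}.$$

The last step holds because $(i,x_i)$ is uniform over $S$ inputs given $x$, and uniform over $S(A-1)$ inputs given $y$. The same bound holds for inverse and controlled queries.

After the last query $q$, let $\Pi$ project onto outputs with $\hat x_i=x_i$. By (13),

$$|W_q|\le\mathbb E\|\Pi\psi^q_y\|+\mathbb E\|(I-\Pi)\psi^q_x\|\le2/\sqrt{10}<2/3.$$

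Thus $q\ge S\sqrt{A-1}/(12\Delta)$. The theorem follows from $A-1\ge C\Gamma/4$ and $S\ge L/(2\ln(C\Gamma))$. ∎

## G Proof of Theorem 3

**Upper bound.** Replace Lemma 1 by median-of-means estimation, which costs $\tilde{\mathcal O}(1+v/\eta^2)$. Replace Lemma 2 by repeated sampling, which costs $\tilde{\mathcal O}((q_1+q_2)/p)$. All specifications are unchanged, so correctness is unchanged.

The residual scan now costs $\tilde{\mathcal O}(C\Gamma/\xi^2+C\Gamma K^2L/\xi)$, and rule (d) costs $\tilde{\mathcal O}(K^2L+\xi^{-2})$. The clipping scan costs $\tilde{\mathcal O}\big(\sum_\ell(AC\ell/\xi)(\Gamma+T_\ell)\big)$. Enlarge $\Lambda$ if necessary, and define $b,c,K$ as in Appendix E. Then

$$T(\xi)\le\Psi(\xi)+c^2\sum_j2^j\kappa\,T(2^j\kappa\xi),\qquad\Psi(\xi)=\frac{\Lambda LC\Gamma}{\xi^2}+\frac b{\xi^{3/2}}.$$

For $x\ge1$ we have $\Psi(x\xi)\le x^{-3/2}\Psi(\xi)$. Also

$$2c^2\sum_{j\ge0}(2^j\kappa)^{-1/2}\le7c^2\kappa^{-1/2}\le1.$$

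The same induction gives $T\le2\Psi$, which is the stated bound.

**Lower bound.** Use the instance of Appendix F, with $x$ and $i$ uniform. In a run with $q$ queries, at most $S/10$ start states receive more than $10q/S$ queries. Stop the algorithm if it is about to exceed this number at state $i$. By (13), it still identifies $x_i$ with probability at least $4/5$.

Fix $i$ and the other coordinates of $x$. Compare with the MDP in which no action at $i$ is biased. Let $N_a$ be the expected number of queries to $(i,a)$ in that MDP, so that $\sum_aN_a\le10q/S$.

The relative entropy of its transcript with respect to the transcript under $x_i=a$ is at most $4\Delta^2N_a$. Pinsker's inequality, averaged over $a$ and then over the fixed variables, gives

$$\frac45\le\frac1A+\sqrt{\frac{20\,q\Delta^2}{SA}}.$$

Since $A\ge4$, we conclude that $q=\Omega(SA/\Delta^2)=\Omega\big(C\Gamma^3L/(\epsilon^2\ln(C\Gamma))\big)$. ∎
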